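# A Private Minimax Framework for GANs: Learning Deep Generators without Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminator of a generative adversarial network (GAN) is constrained so that the generator learns the data distribution instead of the training set. Generalization bounds, however, allow the trained model to reveal individual samples. We ask whether memorization can be excluded in the strong sense of differential privacy, and at what statistical cost. We show that it can whenever the generative models are separated by a discriminator set of finite dimension $V$. For any data distribution, an $(\epsilon,\delta)$-private procedure attains the best Jensen-Shannon (JS) divergence in the model class up to a constant factor and an additive term $\tilde O(V/(n\epsilon))$. This term is optimal up to logarithms. The proof adds a third player to the game, whose move is stable in Hellinger distance, and turns that move into private synthetic data. The result applies to deep ReLU generators with arbitrary real weights, which may be non-invertible and have singular output distributions. It also determines the private sample complexity of Gaussian mixtures up to logarithms, and the same framework shows that every class of distributions learnable to all accuracies is privately learnable.

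## 1 Introduction

A generative model should reproduce the distribution of its training data without reproducing the data themselves. A GAN [1] fits such a model through a game between a generator $G$, which transforms noise $\mathbf Z$, and a discriminator $D$. Given samples $\mathbf x_1,\dots,\mathbf x_n$ from a distribution $P$, the vanilla GAN solves

$$\min_{G\in\mathcal G}\ \max_{D\in\mathcal F}\ \frac1n\sum_{i=1}^n\log D(\mathbf x_i)+\mathbb E\big[\log(1-D(G(\mathbf Z)))\big].\tag{1}$$

If $\mathcal F$ is unconstrained, (1) minimizes the JS-divergence to the empirical distribution, and so rewards memorization. Constraining $\mathcal F$ restores generalization [2]. Farnia and Tse [3] showed that, for convex $\mathcal F$, the constrained game minimizes a divergence to distributions penalized for not matching the data's moments. Bai, Ma and Risteski [4] showed that a set $\mathcal F$ tailored to $\mathcal G$ can still identify the true distribution.

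None of these results prevents the trained generator from encoding a training sample. Differential privacy [5] does, and this raises the question we study: *if a constrained GAN can learn a distribution, can the distribution be learned privately from about as many samples?*

The two standard approaches do not answer it. One is to train the discriminator privately [6]. But even thresholds on the real line cannot be learned privately [7], and private synthetic data that fool $\mathcal F$ under every data distribution require finite Littlestone dimension [8]. The other is to select privately from a finite or locally finite cover of the models [9, 10]. But a neural generator can move a small mass to an arbitrary location, so even small total variation balls need not have finite covers.

We answer the question affirmatively. If the generative models are separated by discriminators of dimension $V$, as defined in Section 4, we construct an $(\epsilon,\delta)$-private synthetic data set on which every solution $\hat G$ of (1) satisfies, with high probability,

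$$\mathrm{JSD}(P,P_{\hat G(\mathbf Z)})\le C\inf_{G\in\mathcal G}\mathrm{JSD}(P,P_{G(\mathbf Z)})+\tilde O\Big(\frac{V}{n\epsilon}\Big).\tag{2}$$

We assume nothing about $P$, and need no parameter bounds or common dominating measure. In total variation we obtain the additive error $\tilde O(\sqrt{V/n}+V/(n\epsilon))$.

For ReLU generators with $p$ parameters, depth $L$ and noise dimension $r$, these bounds hold with $V=\tilde O(pLr)$. For mixtures of $k$ Gaussians in $\mathbb R^d$ they hold with $V=\tilde O(kd^2)$, which closes the polynomial gap left in [11]. As a byproduct, the framework converts any robust distribution learner into a private one, with polylogarithmic overhead for constant $\epsilon$.

Our results concern sample complexity. The procedures are not computationally efficient, and our discriminators have low capacity but are not small networks. Hardness results [12, 13] indicate that efficiency cannot be expected for general neural generators, even without privacy.

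## 2 Divergence Measures and Privacy

### 2.1 Jensen-Shannon, Hellinger and total variation

For finite measures, write $\mu g=\int g\,d\mu$, let $\|\mu-\nu\|$ be the total variation norm, and set

$$\mathrm{TV}(\mu,\nu)=\tfrac12\|\mu-\nu\|,\qquad H^2(\mu,\nu)=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le\|\mu-\nu\|.$$

For distributions $Q,Q'$ with densities $q,q'$ with respect to a common measure, define

$$s_{Q,Q'}=\frac{q-q'}{q+q'},\qquad \Delta(Q,Q')=(Q-Q')s_{Q,Q'}=(Q+Q')s_{Q,Q'}^2 .$$

The optimal unconstrained discriminator between $Q$ and $Q'$ is $(1+s_{Q,Q'})/2$. The JS-divergence is the average KL-divergence of $Q$ and $Q'$ from $(Q+Q')/2$. We have $H^2\le\Delta\le2H^2$ and $\Delta/4\le\mathrm{JSD}\le\Delta/2$ [14]. Hence $\mathrm{JSD}$ and $H^2$ agree up to constant factors.

### 2.2 Differential privacy

Two data sets are *neighbors* if they differ in one entry. A randomized mechanism $\mathcal M$ is $(\epsilon,\delta)$-*private* if, for all neighbors $S,S'$ and all events $E$,

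$$\Pr(\mathcal M(S)\in E)\le e^{\epsilon}\Pr(\mathcal M(S')\in E)+\delta .$$

Anything computed from a private output is private. Throughout, $0<\epsilon\le1$, $0<\delta,\beta\le1/2$, $n\ge2$, and

$$\lambda(n)=\log(1/\delta)\log(n/\delta).$$

The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

We use the customary measurability conventions. Discriminator classes are permissible in the sense of [15], as are all those we construct. Success probabilities are inner probabilities. When a later step uses a learner's output, that output is assumed to be selected measurably.

## 3 Private divergence minimization: a three-player framework

Let $\mathcal P$ be any set of distributions, and let $\ell_S(Q)\in\mathbb R$ be a loss assigned to $Q\in\mathcal P$ by a data set $S$. In a GAN, $\ell_S$ will be a multiple of the maximized discriminator objective. Replacing one sample changes this loss only slightly, but may move its minimizer to a very different model.

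We therefore add a player who moves first and announces a measure $\mu$ of mass at most one. The generator then seeks a model that has small loss and lies *far* from $\mu$:

$$\mu_S=\operatorname*{argmin}_{\mu\ge0,\ \|\mu\|\le1}\ \ \sup_{Q\in\mathcal P}\ \big\{H^2(\mu,Q)-\ell_S(Q)\big\}.\tag{3}$$

This problem is strongly convex in $\sqrt{d\mu}$, whatever the shape of $\mathcal P$.

**Theorem 1.** *Suppose each $\ell_S$ is bounded below. Then (3) has a unique solution, with the following properties.*

*(a) If $\sup_Q|\ell_S(Q)-\ell_{S'}(Q)|\le\sigma$, then $H^2(\mu_S,\mu_{S'})\le\sigma$.*

*(b) If $P$ is a distribution with $\ell_S(Q)\ge H^2(P,Q)-\rho$ for all $Q\in\mathcal P$, and $\inf_Q\ell_S(Q)\le\rho$, then $H^2(P,\mu_S)\le2\rho$.*

All proofs are in the Appendix.

Sampling from $\mu_S$ is not yet private enough, since $\mu_S$ may place mass $\sigma\gg\delta$ on a training point. To remove such mass, we compute the measure on $4j$ disjoint batches and sort the resulting densities pointwise as $f_{(1)}\ge\dots\ge f_{(4j)}$. We then draw a Poisson process whose intensity is proportional to

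$$\Lambda=\sum_{i=j+1}^{2j}c_i\,f_{(i)},\tag{4}$$

where the partial sums of the weights $c_i$ grow geometrically to one.

**Theorem 2.** *Let $S\mapsto\mu_S$ map data sets of size $m_0$ to measures of mass at most one, with $H^2(\mu_S,\mu_{S'})\le\sigma$ for all neighbors. Let $m\ge1$ and*

$$n\ge C\,m_0\,(1+m\sigma)\,\lambda(m)/\epsilon .$$

*There is an $(\epsilon,\delta)$-private mechanism on $n$ samples whose output consists of $m$ points that are conditionally i.i.d. from a random, unreleased distribution $\tilde P$.*

*Let $\mathrm{dist}$ be either $H^2$ or the total variation norm distance. Suppose $\mathrm{dist}(\mu_S,P)\le\rho$ with probability at least $1-\beta$ for $S\sim P^{m_0}$. Then, on input drawn from $P^n$, we have $\mathrm{dist}(\tilde P,P)\le64\rho$ with probability at least $1-8\beta-e^{-m/4}$.*

For a GAN, Theorem 1 gives $\sigma=O(1/m_0)$. We can therefore take $m=m_0$ and release a full-size synthetic training set from only $O(\lambda(m)/\epsilon)$ times as many real samples.

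## 4 Framework applied to different divergence measures

### 4.1 JS-divergence: vanilla GAN

We measure a model class by the capacity needed to discriminate between its own members. This is a version of restricted approximability [4].

**Definition.** A class $\mathcal P$ has *discriminator dimension at most* $V\ge1$ if, for every $N\ge2$, there is a class $\mathcal S_N$ of functions with values in $[-1,1]$ such that:

1. for all $Q,Q'\in\mathcal P$, some $s\in\mathcal S_N$ satisfies $(Q+Q')|s-s_{Q,Q'}|\le1/N$;
2. on any $N$ points, the functions in $\mathcal S_N$ take at most $N^V$ distinct vectors of values.

For $m$ training points we use the discriminator set $\mathcal F_m=\{\frac12+\frac s8:s\in\mathcal S_{2m}\}$.

**Theorem 3.** *Suppose $\mathcal P=\{P_{G(\mathbf Z)}:G\in\mathcal G\}$ has discriminator dimension at most $V$. There is an $(\epsilon,\delta)$-private mechanism that maps $n$ samples to a synthetic data set $Y$ of some size $m$, with the following property. For every data distribution $P$, with probability at least $1-\beta$, every $\hat G$ that solves (1) on $Y$ over $\mathcal F_m$ to within $1/m$ satisfies*

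$$\mathrm{JSD}(P,P_{\hat G(\mathbf Z)})\le C\inf_{Q\in\mathcal P}\mathrm{JSD}(P,Q)+C\,\frac{(V\log n+\log(1/\beta))\,\lambda(n)}{n\epsilon}.$$

The dependence on $V$, $n$ and $\epsilon$ cannot be improved, apart from logarithms.

**Theorem 4.** *The class of all distributions on $2v+1$ points has discriminator dimension $O(v)$. If $\delta\le\epsilon/10$, every $(\epsilon,\delta)$-private estimator $\hat Q$ has $\mathbb E\,\mathrm{JSD}(P,\hat Q)\ge c\min\{1,v/(n\epsilon)\}$ for some $P$ in this class.*

### 4.2 Total variation distance

The model found in Theorem 3 is public, and a constant multiple of it dominates most of the best model. This reduces $\mathcal P$ to a finite list, from which we can select using fresh samples.

**Theorem 5.** *If $\mathcal P$ has discriminator dimension at most $V$, there is an $(\epsilon,\delta)$-private estimator $\hat Q\in\mathcal P$ such that, for every $P$, with probability at least $1-\beta$,*

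$$\mathrm{TV}(P,\hat Q)\le C\inf_{Q\in\mathcal P}\mathrm{TV}(P,Q)+C\sqrt{\frac{V\log n+\log(1/\beta)}n}+C\,\frac{(V\log n+\log(1/\beta))\,\lambda(n)}{n\epsilon}.$$

For fixed $\epsilon$ and polynomially small $\delta$, the cost of privacy is thus a lower-order term.

## 5 Framework applied to neural net generators

Consider generators $G_\theta:\mathbb R^r\to\mathbb R^d$ with $L\ge1$ hidden ReLU layers of width at most $w$ and an affine output layer. Each weight and bias is a fixed affine function of $\theta\in\mathbb R^p$, which covers both fully connected and convolutional networks. The noise $\mathbf Z$ is uniform on $[0,1]^r$ or standard Gaussian. Put $U=p+r+d+wL$.

**Theorem 6.** *(a) The class $\{P_{G_\theta(\mathbf Z)}:\theta\in\mathbb R^p\}$ has discriminator dimension $O(pLr\log U)$.*

*(b) Mixtures of $k$ Gaussians in $\mathbb R^d$, with arbitrary weights, means and positive definite covariances, have discriminator dimension $O(kd^2\log 2k)$.*

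Combining this with Theorems 3 and 5 gives our two main applications.

**Corollary 1.** *ReLU generators can be learned $(\epsilon,\delta)$-privately with guarantee (2) and $V=\tilde O(pLr)$. Total variation error $C\inf_\theta\mathrm{TV}(P,P_{G_\theta(\mathbf Z)})+\alpha$ is achieved privately from*

$$\tilde O\Big(\frac{pLr}{\alpha^2}+\frac{pLr}{\alpha\epsilon}\Big)$$

*samples. Neither bound depends on the magnitude, precision or conditioning of the weights.*

**Corollary 2.** *Mixtures of $k$ Gaussians in $\mathbb R^d$ can be learned $(\epsilon,\delta)$-privately, to total variation error $C\inf_Q\mathrm{TV}(P,Q)+\alpha$, from*

$$\tilde O\Big(\frac{kd^2}{\alpha^2}+\frac{kd^2}{\alpha\epsilon}\Big)$$

*samples.*

For polynomially small $\delta$, Corollary 2 matches the lower bound of [11] up to logarithms. That lower bound holds even when $P$ is itself a mixture.

## 6 Beyond GANs: learnable classes are privately learnable

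Theorems 1 and 2 do not refer to discriminators, so they also apply to an arbitrary learning rule $A$. Write $h(S,S')$ for the number of entries in which two data sets differ.

**Theorem 7.** *Let $\mathcal P$ be any class of distributions and let $b\ge1$. Each learner assumed below succeeds with probability at least $0.99$. Each learner obtained is $(\epsilon,\delta)$-private and succeeds with probability at least $0.8$.*

*(a) Let $\mathrm{opt}(P)=\inf_{Q\in\mathcal P}H^2(P,Q)$. Suppose that for every $P$ and $S\sim P^m$, simultaneously for all $S'$,*

$$H^2(P,A(S'))\le b\big(\mathrm{opt}(P)+h(S,S')/m\big)+\gamma .$$

*Then a private learner achieves $H^2$ error $Cb(b\,\mathrm{opt}(P)+\gamma)$ from $O(bm\lambda(m)/\epsilon)$ samples.*

*(b) Suppose $m$ samples suffice for TV error $b\inf_Q\mathrm{TV}(P,Q)+\alpha$ for every $P$. Then a private learner achieves $Cb$ times this error from $O(m^2\lambda(m)/\epsilon)$ samples.*

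*(c) Suppose that for every $\alpha>0$, some $N(\alpha)\ge20$ samples suffice to learn every $P\in\mathcal P$ to TV error $\alpha$. Then a private learner does so from $O(m\,N(10^{-4}/m)\,\lambda(m)/\epsilon)$ samples, where $m=N(\alpha)$.*

Ashtiani conjectured that learnable classes of distributions are privately learnable. Bun, Kamath, Mouzakis and Singhal [16] gave a class that is learnable to one fixed accuracy but not privately learnable to that accuracy. Part (c) shows that the conjecture holds when learnability means learnability to every accuracy.

## 7 Related Work

Statistical guarantees for GANs have been proved in $\mathcal F$-based distances [2], for invertible or injective generators [4], and in JS-divergence under regularity assumptions on the densities [17]. The duality in [3] describes what the constrained game minimizes. That work also has a third player with a quadratic cost, who perturbs samples to make the divergence continuous in the generator. Ours chooses a measure, to make the solution stable in the data. Our non-private ingredients build on known methods. Lemma 1 is a GAN form of the robust testing arguments behind $\rho$-estimation [18] and uses offset symmetrization [19]. Theorem 6 uses sign-pattern counting [20, 21].

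Private density estimation was developed for finite and locally finite covers in [9, 10]. Afzali, Ashtiani and Liaw [22, 23] gave the first polynomial bounds for unrestricted Gaussian mixtures, including the agnostic case. The best earlier bound we know of is that of Ashtiani, Majid and Narayanan [11]. It scales as $kd^2+k^{1.5}d^{1.75}+k^2d$, and is linear in $k$ when $d=1$. We know of no earlier private guarantee in JS-divergence or total variation for unrestricted deep generators. The reductions from privacy to robustness in [24, 25] use the loss that appears in our proof of Theorem 7(a), but depend on volume ratios in a parameter space.

Several ideas in our mechanism have precedents. Strong convexity is a standard source of stability [26] and was used for private robust estimation in [27]. Aggregation over batches goes back to [28], private sampling was studied in [29], and pointwise minima of model densities were used against memorization in [30]. What we add is the Hellinger problem (3) and the sampler (4), which together remove covers and volumes from the analysis while keeping the sample size linear in $V$.

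## 8 Appendix

### 8.1 Proof of Theorem 1

Let $R_S(\mu)$ be the supremum in (3). It is bounded, and it is Lipschitz with respect to $H$. For feasible $\mu_0,\mu_1$, define $\mu_t$ by $\sqrt{d\mu_t}=(1-t)\sqrt{d\mu_0}+t\sqrt{d\mu_1}$. This measure is feasible, and for every $Q$,

$$H^2(\mu_t,Q)=(1-t)H^2(\mu_0,Q)+tH^2(\mu_1,Q)-t(1-t)H^2(\mu_0,\mu_1).$$

Subtracting $\ell_S(Q)$ and taking suprema gives

$$R_S(\mu_t)\le(1-t)R_S(\mu_0)+tR_S(\mu_1)-t(1-t)H^2(\mu_0,\mu_1).$$

Taking $t=1/2$ shows that every minimizing sequence is Cauchy in $H$. A sequence of finite measures has a common dominating measure, so completeness of $L^2$ gives a feasible limit $\mu_S$, which is a minimizer. Now take $\mu_0=\mu_S$ and let $t\downarrow0$. For every feasible $\nu$,

$$H^2(\nu,\mu_S)\le R_S(\nu)-R_S(\mu_S).\tag{5}$$

This proves uniqueness.

For (a), note that $|R_S-R_{S'}|\le\sigma$. Adding (5) for $S$ with $\nu=\mu_{S'}$ to (5) for $S'$ with $\nu=\mu_S$ gives $2H^2(\mu_S,\mu_{S'})\le2\sigma$.

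For (b), the assumptions give $R_S(P)\le\rho$ and $R_S(\mu_S)\ge-\inf_Q\ell_S(Q)\ge-\rho$. Apply (5) with $\nu=P$. ∎

### 8.2 Proof of Theorem 2

We may assume $\sigma\le2$. Set

$$\omega=2\log\frac2\delta,\qquad a=\frac1{200\,\omega(1+m\sigma)},\qquad j=1+\Big\lceil\frac1a\log\frac m{a\delta}\Big\rceil,\qquad\zeta=e^{-a(j-1)}.$$

Then $j=O((1+m\sigma)\lambda(m))$ and $\zeta\le a\delta/m\le\min\{a,\delta/(500m)\}$.

**The mechanism.** First suppose we have exactly $4jm_0$ samples. Split them into $4j$ batches, and let $f_1,\dots,f_{4j}$ be the densities of the batches' measures with respect to a common dominating measure. Define

$$\psi(i)=\begin{cases}0,&i\le j,\\ e^{-a(2j-i)},&j<i\le2j,\\ 1,&i>2j,\end{cases}\qquad c_i=\psi(i)-\psi(i-1).$$

The weights $c_i$ sum to one, vanish outside $j<i\le2j$, and lie in $[0,a]$. With $N(x,u)=\#\{i:f_i(x)>u\}$, the function (4) can be written as

$$\Lambda(x)=\int_0^\infty\psi(N(x,u))\,du.\tag{6}$$

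By homogeneity, the measure with density $\Lambda$ does not depend on the dominating measure. We also denote it by $\Lambda$.

Draw a Poisson process with intensity $8m\Lambda$. If it has at least $m$ points, output $m$ of them chosen at random, and put $\tilde P=\Lambda/\|\Lambda\|$. Otherwise output $m$ copies of a fixed point, and let $\tilde P$ be the point mass there. Given the data and the Poisson count, the output has law $\tilde P^m$.

**Effect of one sample.** Fix two neighboring data sets, and mark the quantities of the second with primes. Only one batch changes, say the first. The $4j+1$ measures involved have a common dominating measure.

Sorting a vector is a Euclidean contraction. Together with the triangle inequality for the weighted Euclidean norm, this gives

$$\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\le\sum_ic_i\Big(\sqrt{f_{(i)}}-\sqrt{f'_{(i)}}\Big)^2\le a\Big(\sqrt{f_1}-\sqrt{f_1'}\Big)^2 .$$

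Hence

$$H^2(\Lambda,\Lambda')\le a\sigma.\tag{7}$$

Next, $N\le N'+1$ and $\psi(i)\le e^a\psi(i-1)+\zeta\mathbf 1\{i>j\}$. By (6), $\Lambda\le e^a\Lambda'+\zeta f_{(j+1)}$. Since $(j+1)f_{(j+1)}\le\sum_if_i$, the function $f_{(j+1)}$ has integral at most $4$. Therefore

$$\|(\Lambda-e^a\Lambda')_+\|\le4\zeta,\tag{8}$$

and the same bound holds with $\Lambda$ and $\Lambda'$ exchanged.

**Privacy.** Write $\Pi_A$ for the law of a Poisson process with intensity $A$. Let

$$A=8m\Lambda,\qquad B=8m\Lambda',\qquad A_0=A\wedge e^aB,\qquad B_0=B\wedge e^aA.$$

By (8) and superposition of Poisson processes, both $\mathrm{TV}(\Pi_A,\Pi_{A_0})$ and $\mathrm{TV}(\Pi_B,\Pi_{B_0})$ are at most $32m\zeta$.

The measures $A_0,B_0$ are equivalent, and $t=dA_0/dB_0$ lies in $[e^{-a},e^a]$. The truncation only moves the larger density toward the smaller one, so (7) gives $H^2(A_0,B_0)\le8ma\sigma$.

The likelihood ratio $T=d\Pi_{A_0}/d\Pi_{B_0}$ at a configuration $\{y_i\}$ equals $e^{\|B_0\|-\|A_0\|}\prod_it(y_i)$. Thus

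$$\log\mathbb E_{\Pi_{A_0}}T^\omega=\int\big(t^{\omega+1}-1-(\omega+1)(t-1)\big)\,dB_0 .$$

Since $\omega\ge1$ and $\omega a\le1$, Taylor's theorem bounds the integrand by

$$\omega^2e^{(\omega-1)a}(t-1)^2\le4\omega^2e^{\omega a}(\sqrt t-1)^2\le11\,\omega^2(\sqrt t-1)^2 .$$

The integral is therefore at most $88\,\omega^2ma\sigma\le\omega/2$. Markov's inequality gives $\Pi_{A_0}(T>e)\le e^{-\omega/2}=\delta/2$. For every event $E$, we conclude that

$$\Pi_A(E)\le e\,\Pi_B(E)+\delta/2+32(1+e)m\zeta\le e\,\Pi_B(E)+\delta .$$

The output is computed from the Poisson process alone, so it is $(1,\delta)$-private.

Given $n\ge8jm_0/\epsilon$ samples, run this mechanism on $4jm_0$ of them, drawn without replacement in random order. Running a $(1,\delta)$-private mechanism on such a random fraction $q$ of the data is $(\log(1+q(e-1)),q\delta)$-private [31]. Here $q\le\epsilon/2$, so the result is $(\epsilon,\delta)$-private. If the input is i.i.d., so is the subsample.

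**Accuracy.** The claim is trivial if $\rho>1/32$, so assume $\rho\le1/32$. Call a batch good if its measure is within $\rho$ of $P$. By Markov's inequality, at most $j/2$ batches are bad with probability at least $1-8\beta$. Work on this event, and enlarge the dominating measure so that $P$ has a density $f$.

At each $x$, at least $j$ of the values $f_i(x)$ are at least $\Lambda(x)$, and at least $j$ are at most $\Lambda(x)$. Hence $\Lambda(x)$ lies between $f(x)$ and $f_i(x)$ for at least $j/2$ good indices $i$. It follows that

$$\big(\sqrt\Lambda-\sqrt f\big)^2\le\frac2j\sum_{i\text{ good}}\big(\sqrt{f_i}-\sqrt f\big)^2,\qquad|\Lambda-f|\le\frac2j\sum_{i\text{ good}}|f_i-f| .$$

Integrating gives $\mathrm{dist}(\Lambda,P)\le8\rho\le1/4$, and so $\|\Lambda\|\ge1/4$. The Poisson count then has mean at least $2m$, and is below $m$ with probability at most $e^{-m/4}$.

Finally, normalizing a vector at most doubles its distance to a unit vector. Apply this to $\sqrt\Lambda$ in $L^2$ or to $\Lambda$ in $L^1$. In both cases $\mathrm{dist}(\tilde P,P)\le32\rho$. ∎

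### 8.3 Proof of Theorem 3

Let $P_m$ be the empirical distribution of a data set $S$ of size $m$. Up to the additive constant $\log4$, the maximized objective (1) over $\mathcal F_m$ is

$$\mathcal L_S(Q)=\sup_{s\in\mathcal S_{2m}}\big\{P_m\log(1+s/4)+Q\log(1-s/4)\big\}.$$

It is bounded, and changes by at most $1/m$ between neighbors. Write $\mathrm{opt}(P)=\inf_{Q\in\mathcal P}H^2(P,Q)$.

**Lemma 1.** *Let $\Gamma=(V\log2m+\log(1/\beta))/m$. For every $P$, with probability at least $1-\beta$ over $S\sim P^m$, all $Q\in\mathcal P$ satisfy*

$$H^2(P,Q)-C(\mathrm{opt}(P)+\Gamma)\le50\,\mathcal L_S(Q)\le C(H^2(P,Q)+\Gamma).$$

*Consequently, every $1/m$-approximate minimizer $\hat Q$ of $\mathcal L_S$ has $H^2(P,\hat Q)\le C(\mathrm{opt}(P)+\Gamma)$.*

*Proof.* Let $\kappa=0.01$, let $g$ range over $\pm s$ and $\pm s^2$ for $s\in\mathcal S_{2m}$, and put

$$\Xi=\sup_g\big\{(P_m-P)g-\kappa(P_m+P)g^2\big\}.$$

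Introduce an independent second sample and independent random signs $\xi_i$. Write $g_i,g_i'$ for the values of $g$ on the two samples. Jensen's inequality and symmetry give

$$\mathbb Ee^{\kappa m\Xi}\le\mathbb E\sup_g\exp\sum_{i=1}^m\big[\kappa\xi_i(g_i-g_i')-\kappa^2(g_i^2+g_i'^2)\big]\le4(2m)^V.$$

For the last step, there are at most $4(2m)^V$ value vectors, and each term has expectation at most one over the signs because $(g_i-g_i')^2/2\le g_i^2+g_i'^2$.

Thus $\Xi\le C\Gamma$ with probability at least $1-\beta$. On this event, using $s^4\le s^2$, every $s\in\mathcal S_{2m}$ satisfies

$$P_ms^2\le1.5\,Ps^2+C\Gamma,\qquad|(P_m-P)s|\le0.03\,Ps^2+C\Gamma .$$

Let $R$ be any distribution and $h=H(P,R)$. The triangle and Cauchy–Schwarz inequalities give $Ps^2\le2Rs^2+2h^2$ and

$$|(P-R)s|\le2h\sqrt{Rs^2}+h^2\le0.01\,Rs^2+101h^2.$$

Therefore

$$P_ms^2\le3Rs^2+C(h^2+\Gamma),\qquad|(P_m-R)s|\le0.07\,Rs^2+C(h^2+\Gamma).\tag{9}$$

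We now use $u-u^2\le\log(1+u)\le u-u^2/3$ for $|u|\le1/4$. By (9) with $R=Q$,

$$4\mathcal L_S(Q)\le\sup_s\big\{(P_m-Q)s-Qs^2/12\big\}\le C(H^2(P,Q)+\Gamma).$$

For the lower bound, take any $R\in\mathcal P$ and choose $s$ approximating $s_{R,Q}$. With $\Delta=\Delta(R,Q)$, we have $(R-Q)s\ge\Delta-1/m$ and $(R+Q)s^2\le\Delta+1/m$. By (9),

$$\begin{aligned}4\mathcal L_S(Q)&\ge(P_m-Q)s-\tfrac14(P_m+Q)s^2\\&\ge(R-Q)s-0.82\,(R+Q)s^2-C(h^2+\Gamma)\\&\ge0.18\,\Delta-C(h^2+\Gamma).\end{aligned}$$

Since $\Delta\ge H^2(R,Q)\ge\frac12H^2(P,Q)-h^2$, taking the infimum of $h^2$ over $R\in\mathcal P$ proves the lemma. ∎

To prove Theorem 3, let $m=\lfloor c\,n\epsilon/\lambda(n)\rfloor$ with $c$ small. If $m<4\log(10/\beta)$, the stated bound is trivial and we output a fixed data set. Otherwise apply Lemma 1 with $\beta/10$ in place of $\beta$, and Theorem 1 with $\ell_S=50\mathcal L_S$.

This gives $\sigma=50/m$, and $H^2(P,\mu_S)\le C(\mathrm{opt}(P)+\Gamma)$ with probability at least $1-\beta/10$. Theorem 2 with $m_0=m$ then produces a private set $Y\sim\tilde P^m$ such that, with probability at least $1-9\beta/10$,

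$$H^2(P,\tilde P)\le C(\mathrm{opt}(P)+\Gamma).$$

On this event $\mathrm{opt}(\tilde P)\le C(\mathrm{opt}(P)+\Gamma)$ as well. Apply Lemma 1 to $Y$, conditionally on $\tilde P$, and use the triangle inequality for $H$. With total probability at least $1-\beta$, every approximate solution satisfies $H^2(P,P_{\hat G(\mathbf Z)})\le C(\mathrm{opt}(P)+\Gamma)$. Substituting the value of $m$ and comparing $H^2$ with $\mathrm{JSD}$ finishes the proof. The argument used only the class $\mathcal P$, so it applies to any class of discriminator dimension at most $V$. ∎

### 8.4 Proof of Theorem 4

For $\mathcal S_N$, take all functions with values in $[-1,1]\cap N^{-1}\mathbb Z$. There are $(2N+1)^{2v+1}\le N^{6v+3}$ of them, which proves the dimension bound.

Label the points $0$ and $(i,\pm)$ for $i\le v$. Put $g=\min\{1/v,1/(10n\epsilon)\}$. For $\tau\in\{\pm\}^v$, let $P_\tau$ place mass $g$ on each $(i,\tau_i)$ and the remaining mass on $0$. Guess $\tau_i$ to be the sign of the point $(i,\pm)$ with larger $\hat Q$-mass. Each wrong guess contributes at least $g/2$ to $H^2(P_\tau,\hat Q)$.

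If $\tau,\tau'$ differ only at $i$, their samples can be coupled to differ in $\mathrm{Bin}(n,g)$ entries. This number exceeds $1/\epsilon$ with probability at most $0.1$. Applying the privacy inequality at most $1/\epsilon$ times gives

$$\Pr\nolimits_\tau(E)\le e\Pr\nolimits_{\tau'}(E)+e\delta/\epsilon+0.1.$$

The two probabilities of guessing coordinate $i$ wrongly therefore sum to at least $(0.9-e/10)/e>0.2$. Averaging over $\tau$ gives $\mathbb EH^2(P_\tau,\hat Q)\ge vg/20$. ∎

### 8.5 Proof of Theorem 5

Let $o=\inf_Q\mathrm{TV}(P,Q)$, and let $\Gamma'$ be the last term in the theorem. Apply Theorem 3 to half of the data. Since $H^2\le2\,\mathrm{TV}$, we privately obtain $Q_0\in\mathcal P$ with $H^2(P,Q_0)\le C(o+\Gamma')$, with probability at least $1-\beta/2$.

**A finite list.** Put $\tau=8V\log n/n$. Two functions in $\mathcal S_n$ at $L^1(Q_0)$-distance more than $\tau$ agree on $n$ independent draws from $Q_0$ with probability at most $e^{-\tau n/2}=n^{-4V}$. If there were $\lfloor n^V\rfloor+1\le n^{2V}$ functions at such pairwise distances, a union bound would give $n$ points distinguishing them all, contrary to the definition. So $\mathcal S_n$ has a $\tau$-cover in $L^1(Q_0)$ of size at most $n^V$.

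Group the models $Q\in\mathcal P$ by a cover element within $\tau+1/n$ of $s_{Q,Q_0}$, and choose one representative from each group. We have

$$Q\wedge4Q_0=\phi(s_{Q,Q_0})\,Q_0,\qquad\phi(s)=\min\Big\{4,\frac{1+s}{1-s}\Big\},$$

and $\phi$ is $13$-Lipschitz. Hence any $Q,Q'$ in one group satisfy

$$\|Q\wedge4Q_0-Q'\wedge4Q_0\|\le\tau':=26(\tau+1/n).$$

Let $\chi(Q)=\|(Q-4Q_0)_+\|=1-\|Q\wedge4Q_0\|$. Then $\chi(Q')\le\chi(Q)+\tau'$, so $\|Q-Q'\|\le2\tau'+2\chi(Q)$. Also $\chi(Q)\le4H^2(Q,Q_0)$, because $(\sqrt q-\sqrt{q_0})^2\ge q/4$ wherever $q>4q_0$.

Take $Q$ with $\mathrm{TV}(P,Q)\le o+1/n$. Then $H^2(Q,Q_0)\le C(o+\Gamma')$, so the representative of its group is within $C(o+\Gamma')$ of $P$ in total variation.

**Selection.** This step is private hypothesis selection [9, 10]. Let $Q_1,\dots,Q_K$ be the representatives, and let $P'$ be the empirical distribution of the remaining $n'$ samples. Define

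$$u_i=\max_{l,l'}\big|(P'-Q_i)\{q_l>q_{l'}\}\big|,$$

and select $\hat\imath$ with probability proportional to $e^{-\epsilon n'u_i/2}$. Each $u_i$ has sensitivity $1/n'$, so this step is $(\epsilon,0)$-private [32].

Put $\xi=C\sqrt{\log(K/\beta)/n}$ and $\xi'=C\log(K/\beta)/(n\epsilon)$. With probability at least $1-\beta/2$, the distributions $P'$ and $P$ differ by at most $\xi$ on all these sets, and $u_{\hat\imath}\le\min_iu_i+\xi'$. For every $i$ we then have

$$\mathrm{TV}(Q_{\hat\imath},Q_i)\le u_{\hat\imath}+u_i\le2\,\mathrm{TV}(P,Q_i)+2\xi+\xi'.$$

Since $K\le n^V$, the triangle inequality gives the stated bound. Each sample is used in only one of the two stages, so the whole procedure is $(\epsilon,\delta)$-private. ∎

### 8.6 Proof of Theorem 6

We use two standard counting bounds. First, $T$ polynomials of degree at most $D$ in $p$ variables realize at most $(CDT)^p$ sign vectors in $\{-,0,+\}^T$ [20]. Second, $T$ affine functions on $\mathbb R^r$ realize at most $(T+1)^r$ patterns of being positive or not.

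**Lemma 2.** *Let $f_1,\dots,f_{2M}\ge0$ be densities with respect to one measure. Suppose the measures $\mu=\sum_{i\le M}f_i$ and $\mu'=\sum_{i>M}f_i$ satisfy $\mu\le Q$, $\mu'\le Q'$ and $\|\mu\|,\|\mu'\|\ge1-1/(8N)$. Put $K=16MN$. There is a function $s$ with values in $[-1,1]$ and $(Q+Q')|s-s_{Q,Q'}|\le1/N$, whose value at $x$ is a fixed function of the truth values of*

$$f_i(x)\ge t\,f_l(x)>0,\qquad i,l\le2M,\quad t\in\{1/K,2/K,\dots,1\}.\tag{10}$$

*Proof.* If all $f_i(x)$ vanish, set $s(x)=0$. Otherwise the comparisons determine the numbers $a_i=K^{-1}\lfloor Kf_i(x)/\max_lf_l(x)\rfloor$. Set

$$s(x)=\frac{\sum_{i\le M}a_i-\sum_{i>M}a_i}{\sum_ia_i}.$$

The denominator is at least one, and rounding changes the numerator and denominator by at most $2M/K$ each. So $s$ is within $4M/K$ of $d(\mu-\mu')/d(\mu+\mu')$. Therefore

$$\|s(Q+Q')-(Q-Q')\|\le8M/K+2\|Q-\mu\|+2\|Q'-\mu'\|\le1/N.\qquad∎$$

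**Part (b).** By splitting components, assume all mixture weights are positive. Apply Lemma 2 to the $2k$ weighted components of two mixtures. Each $\log f_i$ is a quadratic polynomial in $x$, so each comparison (10) is an affine inequality in $O(kd^2)$ coefficients. On $N$ points there are $O(k^3N^2)$ comparisons, and hence at most $(2kN)^{O(kd^2)}$ value vectors.

**Part (a).** Fix $N$ and put $\eta=1/(24N)$. We approximate each $P_{G_\theta(\mathbf Z)}$ from below by a sum of uniform measures on convex sets, which we call patches. Each of the first three steps discards mass at most $\eta$.

*Step 1: uniform noise.* If $\mathbf Z$ is Gaussian, let $R=\lceil2r/\eta\rceil$. Truncate each coordinate density to $[-R,R]$ and replace it by its infimum on consecutive intervals of length $1/R$. Each coordinate loses mass at most $1/R^2+1/R\le\eta/r$. What remains is a weighted sum of uniform distributions on $(2R^2)^r$ fixed cubes. For uniform noise there is one cube.

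*Step 2: short lists of activation patterns.* Let $\alpha_\theta(z)$ record which hidden units have positive input. For fixed $\theta$, counting layer by layer shows that $\alpha_\theta$ takes at most $(w+1)^{rL}$ values, and at most $(w+1)^L$ values on any line.

Now fix $T$ inputs and vary $\theta$. Once the patterns of earlier layers are fixed, the inputs to the next layer are polynomials in $\theta$ of degree at most $L$. As in [21], there are thus at most $(CLwT)^{pL}$ tuples of patterns.

Suppose $J\ge2$ parameters satisfy $\Pr(\alpha_\theta(\mathbf Z)\ne\alpha_{\theta'}(\mathbf Z))>\eta$ pairwise. With positive probability, $T=\lceil2\log J/\eta\rceil$ random inputs distinguish them all. So $J\le(CLwT)^{pL}$, which gives $\log J=O(pL\log(UN))$.

Take a maximal such family, and list the patterns attained by each member. For every $\theta$, one of these lists contains $\alpha_\theta(\mathbf Z)$ with probability at least $1-\eta$. We keep only the patterns on that list.

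*Step 3: slicing.* Fix a cube and rescale it to $[0,1]^r$. The region $\Omega$ of the cube with pattern $\alpha$ is convex, and $G_\theta(z)=Az+b$ on it. The entries of $A$ and $b$, and the coefficients of the inequalities defining $\Omega$, are polynomials in $\theta$ of degree at most $L+1$.

Among the column sets of size $\operatorname{rank}A$, let $I$ be the first that maximizes $\det(A_I^\top A_I)$. The empty determinant is one. For $l\notin I$, write $Ae_l=\sum_{i\in I}c_{il}Ae_i$. Exchanging column $i$ for column $l$ multiplies the determinant by $c_{il}^2$, so $|c_{il}|\le1$. The vectors $v_l=e_l-\sum_ic_{il}e_i$ thus lie in $\ker A$ and have norm at most $\sqrt r$.

Let $B=\lceil4r^3(w+1)^L/\eta\rceil$ and $\varrho=r^{3/2}/B$, and define

$$\Psi(z)=z-\sum_{l\notin I}\Big(z_l-\frac{\lfloor Bz_l\rfloor}B\Big)v_l .$$

Then $A\Psi(z)=Az$ and $\|\Psi(z)-z\|_2\le\varrho$. For fixed $z_{I^c}$, the map translates $z_I$. By Fubini's theorem, $\Psi$ sends Lebesgue measure to

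$$\nu_I=B^{|I|-r}\sum_{y\in(B^{-1}\mathbb Z)^{I^c}}\big(|I|\text{-dimensional Lebesgue measure on }\{z_{I^c}=y\}\big).$$

Let $\Omega_\varrho$ be the set of points whose closed $\varrho$-ball lies in $\Omega$. Then $\Omega_{2\varrho}\subseteq\Psi^{-1}(\Omega_\varrho)\subseteq\Omega$. Hence the image of $\nu_I|_{\Omega_\varrho}$ under $z\mapsto Az+b$ is dominated by the image of Lebesgue measure on $\Omega$, and the lost mass is at most $\operatorname{vol}(\Omega\setminus\Omega_{2\varrho})$.

If $z\in\Omega\setminus\Omega_{2\varrho}$, then by convexity one of the points $z\pm2\varrho\sqrt r\,e_i$ lies outside $\Omega$. Each axis-parallel line in the cube meets at most $(w+1)^L$ regions, each in an interval. The total lost volume over all regions is therefore at most

$$r\,(w+1)^L\cdot4\varrho\sqrt r\le\eta .$$

Each choice of cube, listed pattern, set $I$ and grid point $y$ now defines a patch, namely the weighted image of the slice $\{z\in\Omega_\varrho:z_{I^c}=y\}$. We declare the patch empty if $I$ is not the selected column set. With respect to $|I|$-dimensional Hausdorff measure, it has the constant density

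$$(\text{weight of the cube})\cdot B^{|I|-r}\det(A_I^\top A_I)^{-1/2}.\tag{11}$$

For a suitable list, the patches sum to a measure below $P_{G_\theta(\mathbf Z)}$ of mass at least $1-3\eta=1-1/(8N)$. After padding with empty patches, every list gives the same number $M$ of them, with $\log M=O(rL\log(UN))$.

*Step 4: counting discriminators.* Consider the $2M$ patches of two parameters $\theta,\theta'$ and two lists. For $x$ in their union, let $k(x)$ be the smallest $|I|$ among the patches containing $x$. Let $f_i(x)$ equal (11) if patch $i$ contains $x$ and has $|I|=k(x)$, and let $f_i(x)=0$ otherwise.

Lower-dimensional patches are null for higher-dimensional Hausdorff measures. So the $f_i$ are the densities of the patches with respect to $\sum_k\mathcal H^k|_{\{k(x)=k\}}$. Let $\mathcal S_N$ consist of the functions built from these densities by the rule in Lemma 2, over all $\theta,\theta'$ and all pairs of lists. Lemma 2 gives condition 1 of the definition.

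For condition 2, fix $N$ points and two lists. The selection of $I$ is determined by the signs of the $2^r$ Gram determinants and of their differences. The only possible preimage of $x$ in a slice has

$$z_I=(A_I^\top A_I)^{-1}A_I^\top(x-b-A_{I^c}y).$$

Membership of $x$ in the patch is decided by the $d$ equations $Az+b=x$ and by the constraints defining $\Omega_\varrho$. Each constraint compares an affine function $g(z)$ with $\pm\varrho\|\nabla g\|_2$.

After clearing denominators and squaring, these conditions and all comparisons (10) are determined by the signs of at most $(NMU2^r)^{O(1)}$ polynomials in $(\theta,\theta')$, each of degree $O(rL)$. Including the choice of lists, the logarithm of the number of value vectors is at most

$$O(pL\log(UN))+O\big(p\log(NMU2^r)\big)=O(pLr\log(UN)).$$

Since $U,N\ge2$, this is at most $V\log N$ with $V=O(pLr\log U)$. ∎

### 8.7 Proof of Theorem 7

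We apply Theorem 2 with $\beta=0.01$, generate $\max\{m,20\}$ synthetic points, and run $A$ on the first $m$ of them. The conclusion of Theorem 2 then fails with probability at most $0.08+e^{-5}<0.09$.

(a) Apply Theorem 1 to the range of $A$, with

$$\ell_S(Q)=\frac bm\min\{h(S,S'):A(S')=Q\}.$$

This loss has infimum zero and changes by at most $b/m$ between neighbors. On the learner's success event, $\ell_S(Q)\ge H^2(P,Q)-\rho$ with $\rho=b\,\mathrm{opt}(P)+\gamma$. Theorems 1 and 2, with $m_0=m$ and $\sigma=b/m$, give the stated sample size and $H^2(P,\tilde P)\le128\rho$. Hence $\mathrm{opt}(\tilde P)\le C\rho$. With conditional probability at least $0.99$, the output of $A$ on the synthetic points has $H^2$ error at most $Cb\rho$ from $\tilde P$, and therefore also from $P$.

(b) Apply Theorem 2 directly to $\mu_S=A(S)$, with $m_0=m$, $\sigma=2$ and the total variation norm. With $\rho=b\inf_Q\mathrm{TV}(P,Q)+\alpha$, we get $\mathrm{TV}(P,\tilde P)\le64\rho$. The guarantee of $A$ under $\tilde P$ and the triangle inequality give error at most $Cb\rho$.

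(c) Let $\mu_S$ be the output of the learner with accuracy $10^{-4}/m$, so that $m_0=N(10^{-4}/m)$ and $\sigma=2$. Theorem 2 gives $\mathrm{TV}(P,\tilde P)\le0.0064/m$, and hence $\mathrm{TV}(P^m,\tilde P^m)\le0.0064$. The learner with accuracy $\alpha$ therefore succeeds on the synthetic points with conditional probability at least $0.98$.

In each case the output is computed from the synthetic points alone, so it is private, and the overall success probability exceeds $0.8$. ∎
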